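\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\D}{\Delta}
\newcommand{\mm}{\mathfrak{m}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Slow-Fast Hodgkin-Huxley Model with Point Channels:\\ Size and Fluctuations of the Uniform Averaging Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \cite{GT2}, Genadot and Thieullen studied the fluctuations of a stochastic Hodgkin-Huxley cable whose ion channels switch at rate $1/\e$. We ask how far the voltage gets from its averaged limit, anywhere on the fiber and at any time up to $T$. We consider finitely many point channels with irreducible fast kinetics and nonzero noise, and write $L=\log(1/\e)$. When all transitions are fast, this uniform error is an explicit constant times $\sqrt\e\,(L+O(\log L))$. If the noise intensity is maximal on a time interval, the last factor is $L-\frac34\log L+O(1)$. If the intensity has a single maximum, of order $p$ and at a positive time, the factor is $L-(\frac34+\frac1p)\log L+\sqrt{(\log L)/(2p)}\,|W|+O(1)$ in law, where $W$ is standard normal. The leading term is also obtained in the presence of slow transitions.
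\end{abstract}

\section{Introduction}

In \cite{GT1}, Genadot and Thieullen proved an averaging principle for a spatially extended stochastic Hodgkin-Huxley model. The voltage $u^\e$ solves a heat equation with point sources, which are ion channels switching at rates of order $1/\e$. As $\e\to0$, it converges to the solution $u$ of an averaged equation. In \cite{GT2} they went on to study the fluctuation $(u^\e-u)/\sqrt\e$. The present paper is about the uniform error
\[
\Err^\e=\sup_{t\in[0,T]}\ \sup_{x\in[0,1]}|u^\e_t(x)-u_t(x)|.
\]
This is the margin to allow when the averaged model is used to certify that the voltage stays in a given range. It is attained at a channel, which is where the voltage acts on the gating.

The error is not of order $\sqrt\e$. A charge injected by a point channel is still felt there, a time $s$ later, with weight about $(4\pi s)^{-1/2}$. This kernel just fails to be square integrable, so all time scales between $\e$ and $1$ contribute equally to the variance. The voltage at a channel is thus logarithmically correlated in time, like fractional Brownian motion with Hurst index zero \cite{NR}. We show that $\Err^\e$ is of order $\sqrt\e\log(1/\e)$ unless the noise vanishes. When all transitions are fast and the noise intensity has a plateau or finitely many power-like maxima, we determine the law of $\Err^\e/\sqrt\e$ up to a bounded error.

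In particular, $(u^\e-u)/\sqrt\e$ is in general not tight in $\mathcal C([0,T],H^1_0)$. The convergence in that space stated for point channels in \cite[Theorem 2]{GT2} therefore cannot hold. Throughout, we quote the arXiv version of \cite{GT2}, whose authors already observe that the limiting covariance is not of trace class in $H^1_0$. Our remark concerns neither weaker topologies nor their model with mollified channels.

Other limit theorems and error bounds for spatial channel models, such as \cite{Austin,RT,FMM}, concern a growing number of channels. We know of no earlier study of the extremes in the fast switching limit. The correction $-\frac34\log L$ goes back to Bramson \cite{Bramson}, and it is the one appearing in the conjectures of Fyodorov, Hiary and Keating \cite{FHK}. For general log-correlated Gaussian fields it is established in \cite{Acosta,DRZ}, and we rely on \cite{DRZ}. Multiplicative chaos for non-Gaussian fields built from independent variables is studied in \cite{Junnila,KK}.

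Our field differs from these in two ways. It is driven by jump processes whose rates depend on the field itself. Also, its variance changes along the averaged trajectory, which modifies the coefficient of $\log L$ and creates a random term of order $\sqrt{\log L}$. We handle the first point by Lindeberg's method applied to a smoothed maximum, an idea used by Chatterjee \cite{Chatterjee}; see also \cite{Sharma}. To keep the total error bounded for dependent variables, we add at each replacement a small deterministic drift which dominates the error of that step.

The rest of this section fixes the notation and the model. The results are stated in Section \ref{Main} and proved in Section \ref{Proofs}. Section \ref{Example} exhibits three different regimes for a single two-state channel.

\subsection{Notations}

We fix $T>0$ and put $I=[0,1]$, $H=H^1_0(I)$,
\[
L=\log(1/\e),\qquad n=\lfloor T/\e\rfloor,\qquad \mm(\ell)=\sqrt2\left(\log\ell-\tfrac34\log\log\ell\right)\quad(\ell\geq3).
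\]
The parameter $\e$ is always small enough. The positive constants $c,C$, and those implied by $O(\cdot)$, are deterministic and independent of $\e$. We write $\|\cdot\|_q$ for the norm of $L^q(\PP)$, $1\le q<\infty$. The Wasserstein distance $d_W(X,Y)$ is the infimum of $\EE|X'-Y'|$ over all couplings $(X',Y')$ of the laws of $X$ and $Y$.

Let $z_1,\dots,z_N$ be distinct points of $(0,1)$. Let $P_{ij}(t)$ be the Dirichlet heat kernel of $I$ between $z_i$ and $z_j$, with $P_{ij}(t)=0$ for $t\le0$. By the method of images,
\begin{equation}\label{kernel}
P_{ij}(t)=\frac{1_{i=j}}{\sqrt{4\pi t}}+\tilde P_{ij}(t)\quad(0<t\le T),\qquad \tilde P_{ij}\in\mathcal C^1([0,T]),\quad \tilde P_{ij}(0)=0 .
\end{equation}
Hence, for $\theta\in\{1,\frac43\}$ and $t,t'\in[0,T]$,
\begin{equation}\label{kernel2}
\int_0^T|P_{ij}(t-s)-P_{ij}(t'-s)|^\theta ds\leq C|t-t'|^{1-\theta/2}.
\end{equation}
We use the singular Gronwall lemma \cite[Lemma 7.1.1]{Henry}: a bounded function $f\geq0$ with $f(t)\le a+C\int_0^t(t-s)^{-1/2}f(s)ds$ on $[0,T]$ satisfies $f\le C'a$.

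\subsection{The model}

Channel $i$ sits at $z_i$ and has a state $r^\e_t(i)$ in a finite set $E$. In state $\xi$ and at voltage $y$ it carries the current
\[
g(y,\xi)=\frac1N c_\xi(v_\xi-y),\qquad c_\xi\ge0,\ v_\xi\in\R .
\]
The voltage is the mild solution of
\begin{equation}\label{dyn}
\partial_tu^\e_t=\D u^\e_t+\sum_{i=1}^Ng\big(u^\e_t(z_i),r^\e_t(i)\big)\delta_{z_i}
\end{equation}
with zero Dirichlet boundary conditions. The initial voltage $u_0\in H$ and the initial states are deterministic and independent of $\e$.

In the \emph{all fast case}, channel $i$ jumps from $\xi$ to $\zeta$ at rate $\e^{-1}\alpha_{\xi,\zeta}(u^\e_t(z_i))$, and no two channels jump together. The rate functions are bounded by a constant $\alpha^+$, and they and their derivatives are Lipschitz. We assume that the generator $Q(y)$ with rates $\alpha_{\xi,\zeta}(y)$ is irreducible for every $y$. The process $(u^\e,r^\e)$ is constructed in \cite{Austin,BR}. We work in the all fast case except in Theorem \ref{T3} and its proof.

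\subsection{Averaging and the noise intensity}

Let $\mu(y)$ be the invariant law of $Q(y)$. For $f:\R\times E\to\R$ put $\bar f(y)=\sum_\xi\mu(y)(\xi)f(y,\xi)$, and let $\Phi_f(y,\cdot)$ be the $\mu(y)$-centered solution of the Poisson equation
\[
Q(y)\Phi_f(y,\cdot)=\bar f(y)-f(y,\cdot).
\]
By Cramer's rule, $\bar f$ and $\Phi_f$ are locally Lipschitz in $y$ when $f$ is, and $\bar g$ has a locally Lipschitz derivative. The averaged voltage of \cite{GT1} solves
\begin{equation}\label{avg}
\partial_tu_t=\D u_t+\sum_{i=1}^N\bar g\big(u_t(z_i)\big)\delta_{z_i}
\end{equation}
with the same initial and boundary conditions. Put
\[
\Gamma(y,\xi)=\sum_{\zeta\ne\xi}\alpha_{\xi,\zeta}(y)\big(\Phi_g(y,\zeta)-\Phi_g(y,\xi)\big)^2 .
\]
The \emph{noise intensity} $\sigma(y)\ge0$ is defined by
\[
\sigma^2(y)=\bar\Gamma(y)=2\sum_{\xi}\mu(y)(\xi)\big(g(y,\xi)-\bar g(y)\big)\Phi_g(y,\xi).
\]
Up to the factor $2$, this is the contribution of one channel to the diffusion operator of \cite{GT2}. Finally, let
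\[
\sigma_i(t)=\sigma\big(u_t(z_i)\big),\qquad \sigma_*=\max_{i\le N}\max_{t\in[0,T]}\sigma_i(t).
\]
If $\sigma(y)=0$, irreducibility forces $\Phi_g(y,\cdot)$ to be constant, so that $g(y,\cdot)=\bar g(y)$. Thus, when $\sigma_*=0$, the function $u$ solves (\ref{dyn}), and $u^\e=u$ by uniqueness.

\section{Main results}\label{Main}

\subsection{The uniform error}

When $\sigma_*>0$ we normalize the error by setting
\[
M^\e=\frac{\sqrt{2\pi}}{\sigma_*\sqrt\e}\,\Err^\e .
\]

\begin{theorem}\label{T1}
In the all fast case with $\sigma_*>0$,
\[
\EE|M^\e-L|\le C\log L\qquad\text{and}\qquad \EE\left(M^\e-L+\tfrac34\log L\right)_+\le C .
\]
If moreover some $\sigma_i$ equals $\sigma_*$ on an interval of positive length, then
\[
\EE\left|M^\e-L+\tfrac34\log L\right|\le C .
\]
\end{theorem}

The last statement applies to a fiber at rest, that is, when $u_0$ is a stationary solution of (\ref{avg}). Away from rest, one expects isolated maxima. Call $\omega=(i,t_\omega)$ a \emph{peak} if $\sigma_i(t_\omega)=\sigma_*$. The peak has \emph{order} $p_\omega\in(0,\infty)$ if, for $t\in[0,T]$ close to $t_\omega$,
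\begin{equation}\label{order}
c|t-t_\omega|^{p_\omega}\le\sigma_*-\sigma_i(t)\le C|t-t_\omega|^{p_\omega}.
\end{equation}
For instance, a nondegenerate interior maximum has order $2$.

\begin{theorem}\label{T2}
In the all fast case with $\sigma_*>0$, assume that there are finitely many peaks and that each satisfies (\ref{order}). Let $(W_\omega)$ be independent standard normal variables. Then
\[
d_W\left(M^\e,\ \max_\omega\left\{L-\Big(\frac34+\frac1{p_\omega}\Big)\log L+1_{t_\omega>0}\sqrt{\frac{\log L}{2p_\omega}}\,|W_\omega|\right\}\right)\le C .
\]
In particular, if there is a single peak, of order $p$ and at a positive time, then
\[
\sqrt{\frac{2p}{\log L}}\left(M^\e-L+\Big(\frac34+\frac1p\Big)\log L\right)
\]
converges in law to the absolute value of a standard normal variable.
\end{theorem}

The formula can be read as follows. Only a time window of length about $L^{-1/p}$ around the peak competes for the maximum. The noise emitted before this window shifts the voltage on the whole window by a single, nearly Gaussian, amount. The largest deviation then has the sign of this shift.

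We next allow slow transitions, as in \cite{GT1,GT2}. In this \emph{multi-scale case}, $E=E_1\sqcup\dots\sqcup E_l$. The rates are $\alpha_{\xi,\zeta}/\e$ within a class and $\alpha_{\xi,\zeta}$ between classes. We assume that the fast generator of each class $E_j$ is irreducible at every voltage, so that it defines functions $\bar g^{(j)}$ and $\sigma^{(j)}$ as above.

The averaged model is now random, and we compare it with $u^\e$ along the same slow transitions. Let $\bar r^\e_t(i)$ be the class of $r^\e_t(i)$. Let $\bar u^\e$ solve (\ref{avg}) with $\bar g^{(\bar r^\e_t(i))}$ in place of $\bar g$ at $z_i$, and put
\[
\sigma^\e_*=\max_{i\le N}\sup_{t\in[0,T]}\sigma^{(\bar r^\e_t(i))}\big(\bar u^\e_t(z_i)\big).
\]

\begin{theorem}\label{T3}
In the multi-scale case, the variables
\[
\mathcal Y^\e=\frac1{\log L}\left(\sqrt{\frac{2\pi}\e}\ \sup_{[0,T]\times I}|u^\e-\bar u^\e|-\sigma^\e_*L\right)
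\]
satisfy $\lim_{x\to\infty}\limsup_{\e\to0}\PP(|\mathcal Y^\e|>x)=0$.
\end{theorem}

We do not identify a limit law for the bounded remainders in Theorems \ref{T1} and \ref{T2}.

\subsection{General framework for the Gaussian comparison}\label{GF}

The passage to a Gaussian field uses only the following structure. Let $(\FF_k)_{0\le k\le n}$ be a filtration and $\eta_1,\dots,\eta_n$ martingale differences in $\R^N$. Let $(\chi_k)_{0\le k\le n}$ be adapted symmetric matrices, $\Sigma_k$ deterministic covariance matrices and $e_k\ge0$ deterministic numbers. Assume that $|\eta_k|$, $\|\chi_k\|$, $\|\Sigma_k\|$ and $e_k$ are at most $K$, and that
\begin{equation}\label{cob}
\left\|\EE\left[\eta_k\eta_k^{\mathsf T}+\chi_k-\chi_{k-1}\,\middle|\,\FF_{k-1}\right]-\Sigma_k\right\|\le e_k\qquad(1\le k\le n).
\end{equation}
Thus the conditional covariance has to be close to $\Sigma_k$ only up to a telescoping term.

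Let $\gamma_k\sim\mathcal N(0,\Sigma_k)$ be independent of each other and of $\FF_n$. Given a finite set $\mathcal T$ and deterministic maps $h_k:\mathcal T\to\R^N$, define two fields on $\mathcal T$ by
\[
\mathsf X=\sum_{k=1}^nh_k\cdot\eta_k,\qquad \mathsf G=\sum_{k=1}^nh_k\cdot\gamma_k .
\]
Set $h_0=h_{n+1}=0$ and $e_{n+1}=0$. Define functions $f_k,b_k$ on $\mathcal T$ and a number $\mathfrak b$ by
\[
f_k=|h_k|+|h_{k-1}|,\qquad b_k=f_k^3+|h_k-h_{k-1}|^{3/2}+e_k|h_k|^2,\qquad \mathfrak b=\max_{\tau\in\mathcal T}\sum_{k=1}^{n+1}b_k(\tau).
\]
For $w\in\R^{\mathcal T}$ let $S(w)=\log\sum_\tau e^{w(\tau)}$.

\begin{proposition}\label{comp}
There are $\delta,C>0$, depending only on $K$ and $N$, such that if $|h_k|\le\delta$ for all $k$, then
\begin{align}
d_W\big(S(\mathsf X),S(\mathsf G)\big)&\le C(1+\mathfrak b),\label{comp1}\\
d_W(\max \mathsf X,\max \mathsf G)&\le C(1+\mathfrak b)+3\,\EE[S(\mathsf G)-\max \mathsf G].\label{comp2}
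\end{align}
\end{proposition}

\section{Proofs}\label{Proofs}

We first reduce $\Err^\e$ to the maximum of a moving average of martingale differences (Section \ref{Red}). We then prove Proposition \ref{comp} and use it to make these differences Gaussian (Section \ref{Rep}). The Gaussian field is estimated in Section \ref{Gau}, and the theorems are proved in Sections \ref{Id} and \ref{Multi}. Until Section \ref{Multi} we assume $\sigma_*>0$.

\subsection{Reduction in the all fast case}\label{Red}

Write $y_i(t)=u^\e_t(z_i)$, $\bar y_i(t)=u_t(z_i)$ and $I_k=[(k-1)\e,k\e]$. Equation (\ref{dyn}) gives
\begin{equation}\label{volt}
y_i(t)=e^{t\D}u_0(z_i)+\sum_j\int_0^tP_{ij}(t-s)\,g\big(y_j(s),r^\e_s(j)\big)ds,
\end{equation}
and $\bar y$ satisfies the same equation with $\bar g(\bar y_j(s))$ in the integral.

\begin{proposition}\label{apriori}
The functions $y_i$ and $\bar y_i$ have $\frac14$-H\"older norm at most $C$ on $[0,T]$. For $1\le k\le n$, their oscillation on $I_k$ is at most $Ck^{-1/2}$.
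\end{proposition}

\begin{proof}
Since $g$ grows linearly, the Gronwall lemma bounds $y$ and $\bar y$. By (\ref{kernel2}), the integrals in (\ref{volt}) are then $\frac12$-H\"older. Their oscillation on $I_k$ is at most $C\sqrt\e\le Ck^{-1/2}$.

The sine expansion of $u_0\in H$ and the Cauchy-Schwarz inequality give $|\partial_te^{t\D}u_0(z_i)|\le Ct^{-3/4}$. So the first term of (\ref{volt}) is $\frac14$-H\"older, with oscillation at most $C\e^{1/4}k^{-3/4}$ on $I_k$.
\end{proof}

The next statement is a discrete-time form of the corrector method used in \cite{GT1,GT2}. Let $\FF_k$ be the history of the process up to time $k\e$, and put $\phi^f_{i,k}=\Phi_f(y_i(k\e),r^\e_{k\e}(i))$.

\begin{proposition}\label{mart}
There are $(\FF_k)$-martingale differences $\eta_{i,k}$, bounded by $C$, such that for $1\le k\le n$
\begin{align}
\frac1\e\int_{I_k}(g-\bar g)\big(y_i(s),r^\e_s(i)\big)ds&=\eta_{i,k}+\phi^g_{i,k-1}-\phi^g_{i,k}+O(k^{-1/2}),\label{m1}\\
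\EE\left[\eta_{i,k}^2+\phi^\Gamma_{i,k}-\phi^\Gamma_{i,k-1}\,\middle|\,\FF_{k-1}\right]&=\sigma^2\big(y_i((k-1)\e)\big)+O(k^{-1/2}),\label{m2}
\end{align}
and $\EE[\eta_{i,k}\eta_{j,k}\,|\,\FF_{k-1}]=0$ for $i\ne j$.
\end{proposition}

\begin{proof}
For $f\in\{g,\Gamma\}$, the function $\varphi=\Phi_f(y_i((k-1)\e),\cdot)$ on $E$ is $\FF_{k-1}$-measurable. Hence
\[
\eta^f_{i,k}=\varphi\big(r^\e_{k\e}(i)\big)-\varphi\big(r^\e_{(k-1)\e}(i)\big)-\frac1\e\int_{I_k}\big(Q(y_i(s))\varphi\big)\big(r^\e_s(i)\big)ds
\]
is a martingale difference. It is bounded because $I_k$ has length $\e$. By Proposition \ref{apriori}, $\varphi=\Phi_f(y_i(s),\cdot)+O(k^{-1/2})$ for all $s\in I_k$. The Poisson equation therefore gives (\ref{m1}), with $f$ in place of $g$.

Take $\eta_{i,k}=\eta^g_{i,k}$. The formula for the bracket of a compensated jump process gives
\[
\EE[\eta_{i,k}^2\,|\,\FF_{k-1}]=\EE\left[\frac1\e\int_{I_k}\Gamma\big(y_i(s),r^\e_s(i)\big)ds\,\middle|\,\FF_{k-1}\right]+O(k^{-1/2}).
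\]
Applying (\ref{m1}) for $f=\Gamma$ yields (\ref{m2}). The martingales of different channels have no common jumps, so they are orthogonal.
\end{proof}

Let $J\ge1$ be an integer independent of $\e$, to be chosen in Section \ref{Rep}. Constants may depend on $J$ from now on, but those of Proposition \ref{mart} do not. Put
\[
\kappa(m)=(J+m)^{-1/2}\ \ (m\ge0),\qquad \kappa(m)=0\ \ (m<0),
\]
\[
X_i(m)=\sum_{k=1}^m\kappa(m-k)\eta_{i,k},\qquad X^*=\max_{i\le N}\max_{m\le n}|X_i(m)| .
\]
Since $\sum_{m\le n}\kappa(m)^2\le CL$, Azuma's inequality and a union bound give $\|X^*\|_q\le C_qL$.

\begin{proposition}\label{reduction}
For every $q$, $\big\|\e^{-1/2}\Err^\e-(4\pi)^{-1/2}X^*\big\|_q\le C_q$.
\end{proposition}

\begin{proof}
The continuous function $u^\e-u$ vanishes at time $0$ and at the ends of $I$, and it solves the heat equation away from the channels. By the maximum principle, $\Err^\e=\max_i\sup_t|y_i(t)-\bar y_i(t)|$. Put
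\[
\hat X_i(t)=(4\pi)^{-1/2}X_i(\lfloor t/\e\rfloor),\qquad D_i=\e^{-1/2}(y_i-\bar y_i)-\hat X_i .
\]
It suffices to bound $\sup_t|D_i(t)|$ in $L^q$. With $\tilde g_j(s)=(g-\bar g)(y_j(s),r^\e_s(j))$, equation (\ref{volt}) gives
\begin{equation}\label{split}
\hat X_i(t)+D_i(t)=\sum_j\int_0^tP_{ij}(t-s)\frac{\tilde g_j(s)}{\sqrt\e}ds+\sum_j\int_0^tP_{ij}(t-s)\frac{\bar g(y_j(s))-\bar g(\bar y_j(s))}{\sqrt\e}ds .
\end{equation}
We split the first sum according to (\ref{kernel}), and then treat the second.

\emph{The singular part.} Let $\theta=t/\e$ and $m=\lfloor\theta\rfloor$. For $k<m$ and $s\in(k-1,k)$ we have $|(\theta-s)^{-1/2}-\kappa(m-k)|\le C(m-k)^{-3/2}$. Since $\tilde g_i$ is bounded, (\ref{m1}) gives
\begin{align*}
\int_0^t\frac{\tilde g_i(s)\,ds}{\sqrt{\e(t-s)}}=\int_0^\theta\frac{\tilde g_i(\e s)\,ds}{\sqrt{\theta-s}}
&=\sum_{k=1}^m\kappa(m-k)\left(\eta_{i,k}+\phi^g_{i,k-1}-\phi^g_{i,k}+O(k^{-1/2})\right)+O(1)\\
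&=X_i(m)+O(1).
\end{align*}
In the last step we summed by parts and used $\sum_{k=1}^m\kappa(m-k)k^{-1/2}\le C$.

\emph{The regular part.} Integrating by parts,
\[
\left|\int_0^t\tilde P_{ij}(t-s)\frac{\tilde g_j(s)}{\sqrt\e}ds\right|\le C\sup_{t'\le T}\left|\int_0^{t'}\frac{\tilde g_j(s)}{\sqrt\e}ds\right|\le C+C\sqrt\e\max_{m\le n}\Big|\sum_{k\le m}\eta_{j,k}\Big| .
\]
This is bounded in $L^q$ by the inequalities of Doob and Azuma. So the first sum in (\ref{split}) equals $\hat X_i(t)$ plus a term whose supremum is bounded in $L^q$.

\emph{The feedback.} We have $y_j=\bar y_j+\sqrt\e\hat X_j+\sqrt\e D_j$ and $\sqrt\e|\hat X_j|\le C$. Hence
\[
\frac{\bar g(y_j)-\bar g(\bar y_j)}{\sqrt\e}=\bar g'(\bar y_j)\hat X_j+O\big(\sqrt\e(X^*)^2\big)+O(|D_j|).
\]
The term $\sqrt\e(X^*)^2$ is bounded in $L^q$. By the Gronwall lemma applied to $\max_i|D_i|$, it remains to bound in $L^q$ the supremum of
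\[
\Upsilon(t)=\int_0^tP_{ij}(t-s)\,\bar g'(\bar y_j(s))\hat X_j(s)ds .
\]

For a deterministic function $\psi$ supported in $[0,T]$, put $\psi_m=\int_{m\e}^{(m+1)\e}\psi$. Then $\int\psi\hat X_j$ is a linear form in the $\eta_{j,k}$, with coefficients $(4\pi)^{-1/2}\sum_m\kappa(m-k)\psi_m$. By Young's convolution inequality, their $\ell^2$ norm is at most
\[
\Big(\sum_{m\le n}\kappa(m)^{4/3}\Big)^{3/4}\Big(\sum_m|\psi_m|^{4/3}\Big)^{3/4}\le Cn^{1/4}\e^{1/4}\|\psi\|_{L^{4/3}}\le C\|\psi\|_{L^{4/3}} .
\]
Azuma's inequality and (\ref{kernel2}) now give $\|\Upsilon(t)-\Upsilon(t')\|_q\le C_q|t-t'|^{1/4}$. Since $\Upsilon(0)=0$, Kolmogorov's criterion with $q>4$ completes the proof.
\end{proof}

\subsection{Gaussian replacement}\label{Rep}

\begin{proof}[Proof of Proposition \ref{comp}]
Here constants depend only on $K$ and $N$. Fix $x\in\R$. For $w,f\in\R^{\mathcal T}$ put
\[
\Psi(w)=\frac1{1+e^{S(w)-x}},\qquad \pi_w(f)=\Psi(w)\sum_\tau e^{w(\tau)-x}f(\tau),\qquad \Lambda_w(f)=\Psi(w)\pi_w(f).
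\]
Then $\pi_w$ is a sub-probability measure, and $D\Psi(w)[f]=-\Lambda_w(f)$. The derivative of $\pi_w(f)$ in the direction $f'$ is $\pi_w(ff')-\pi_w(f)\pi_w(f')$. By the inequalities of H\"older and Young, it follows that
\begin{equation}\label{der}
\big|D^d\Psi(w)[v_1,\dots,v_d]\big|\le C\Lambda_w\big(|v_1|^{q_1}+\dots+|v_d|^{q_d}\big)\qquad\text{if } d\in\{2,3\},\ \sum_j\frac1{q_j}=1 .
\end{equation}
The definitions also give
\begin{equation}\label{stab}
\Lambda_{w'}(f)\le e^{3\|w-w'\|_\infty}\Lambda_w(f)\qquad\text{for } f\ge0 .
\end{equation}

Let $A>0$, and suppose for the moment that
\begin{equation}\label{small}
Ab_k\le f_k\le1\qquad\text{for all }k .
\end{equation}
Under this condition, the constants in (\ref{noise}) and (\ref{drift}) below do not depend on $A$. Set $\eta_{n+1}=\gamma_{n+1}=0$ and $\chi_{n+1}=\chi_n$. For $a\in\{A,-A\}$, define
\[
V_k=\sum_{1\le j\le k}h_j\cdot\eta_j+\sum_{k<j\le n+1}(h_j\cdot\gamma_j+ab_j),\qquad 0\le k\le n+1 .
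\]
Thus $V_{n+1}=\mathsf X$ and $V_0=\mathsf G+a\sum_kb_k$. For $1\le k\le n+1$ let
\[
U_k=V_k-h_k\cdot\eta_k=V_{k-1}-h_k\cdot\gamma_k-ab_k,\qquad \lambda_k=\EE\Lambda_{U_k}(b_k).
\]
The field $U_k$ depends only on $\FF_{k-1}$ and $(\gamma_j)_{j>k}$. Let $\mathsf H_k$ be the matrix with entries $D^2\Psi(U_k)[h_k^i,h_k^j]$, where the $h_k^i$ are the coordinates of $h_k$. Put $\mathsf H_0=0$, and note that $\mathsf H_{n+1}=0$.

\emph{The cost of changing the noise.} Expand $\Psi$ around $U_k$ to second order. The first order terms have mean zero. By (\ref{der}) and (\ref{stab}), the remainders are at most $Ce^{C|\gamma_k|}\Lambda_{U_k}(|h_k|^3)$, and $\gamma_k$ is independent of $U_k$. Moreover $e_k\|\mathsf H_k\|\le C\Lambda_{U_k}(e_k|h_k|^2)$. Hence (\ref{cob}) gives
\[
\EE\Psi(V_k)-\EE\Psi(U_k+h_k\cdot\gamma_k)=\tfrac12\EE\operatorname{Tr}\big[\mathsf H_k(\chi_{k-1}-\chi_k)\big]+O(\lambda_k).
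\]
Summing by parts,
\[
\sum_{k=1}^{n+1}\operatorname{Tr}\big[\mathsf H_k(\chi_{k-1}-\chi_k)\big]=\sum_{k=1}^{n+1}\operatorname{Tr}\big[(\mathsf H_k-\mathsf H_{k-1})\chi_{k-1}\big].
\]

To estimate $\mathsf H_k-\mathsf H_{k-1}$, first replace $h_k$ by $h_{k-1}$ in $\mathsf H_k$. By (\ref{der}) with exponents $3$ and $\frac32$, this costs at most $C\Lambda_{U_k}(b_k)$. If $k\geq2$, next replace $U_k$ by $U_{k-1}$. We have
\[
|U_{k-1}-U_k|=|h_k\cdot\gamma_k+ab_k-h_{k-1}\cdot\eta_{k-1}|\le C(1+|\gamma_k|)f_k .
\]
By (\ref{der}) and (\ref{stab}), this second step costs at most $Ce^{C|\gamma_k|}\Lambda_{U_k}(f_k^3)$. Therefore $\EE\|\mathsf H_k-\mathsf H_{k-1}\|\le C\lambda_k$, and
\begin{equation}\label{noise}
\left|\sum_{k=1}^{n+1}\Big(\EE\Psi(V_k)-\EE\Psi(U_k+h_k\cdot\gamma_k)\Big)\right|\le C_0\sum_{k=1}^{n+1}\lambda_k .
\end{equation}

\emph{The effect of the drift.} By (\ref{stab}) and (\ref{small}),
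\begin{equation}\label{drift}
\frac{\EE\Psi(U_k+h_k\cdot\gamma_k)-\EE\Psi(V_{k-1})}a=\int_0^1\EE\Lambda_{U_k+h_k\cdot\gamma_k+\theta ab_k}(b_k)\,d\theta\ge\lambda_k\,\EE e^{-3(|\gamma_k|+1)}\ge c_0\lambda_k .
\end{equation}
Choose $A=C_0/c_0$. Since $b_k\le(2+K)f_k^{3/2}$ when $f_k\le1$, condition (\ref{small}) holds if $\delta$ is small enough. By (\ref{noise}) and (\ref{drift}), we then have $a\,(\EE\Psi(\mathsf X)-\EE\Psi(V_0))\ge0$ for both signs of $a$. As $\Psi$ decreases in each coordinate,
\begin{equation}\label{sandwich}
\EE\Psi(\mathsf G+A\mathfrak b)\le\EE\Psi(\mathsf X)\le\EE\Psi(\mathsf G-A\mathfrak b).
\end{equation}

\emph{Conclusion.} Let $\vartheta$ be an independent standard logistic variable, so that $\Psi(w)=\PP(S(w)+\vartheta\le x)$. Since (\ref{sandwich}) holds for every $x$, the quantile functions of $S(\mathsf X)+\vartheta$ and $S(\mathsf G)+\vartheta$ differ by at most $A\mathfrak b$. This proves (\ref{comp1}) with the bound $A\mathfrak b+2\EE|\vartheta|$.

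After halving $\delta$, (\ref{comp1}) also applies to $2\mathsf X$ and $2\mathsf G$, for which $\mathfrak b$ is multiplied by at most $8$. For every $w$ we have $2\max w\le S(2w)\le \max w+S(w)$. Consequently
\begin{align*}
\EE[S(\mathsf X)-\max \mathsf X]&\le\EE[2S(\mathsf X)-S(2\mathsf X)]\\
&\le\EE[2S(\mathsf G)-S(2\mathsf G)]+C(1+\mathfrak b)\le2\,\EE[S(\mathsf G)-\max \mathsf G]+C(1+\mathfrak b).
\end{align*}
Since $S\ge\max$, the triangle inequality for $d_W$ gives (\ref{comp2}).
\end{proof}

We return to the neuron model. Put $a_{i,k}=\sigma_i(k\e)/\sigma_*$ for $1\le k\le n$, and $a_{i,k}=0$ for the other $k\in\Z$. With independent standard normal variables $\gamma_{i,k}$, define
\[
G_i(m)=\sum_{k}\kappa(m-k)a_{i,k}\gamma_{i,k}\qquad(m\in\Z),
\]
\[
G^*=\max_{i\le N}\max_{1\le m\le n}|G_i(m)|,\qquad F^*=\frac16\log\sum_{i=1}^N\sum_{m=1}^n2\cosh\big(6G_i(m)\big)\ \ge\ G^* .
\]

\begin{proposition}\label{transfer}
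For a suitable $J$, every $x\in\R$ and every integrable function $\Theta$ of the $\gamma_{i,k}$,
\begin{align}
\EE(\sqrt2M^\e-x)_+&\le C+\EE(F^*-x)_+,\label{tr1}\\
d_W(\sqrt2M^\e,\Theta)&\le C+4\,\EE(F^*-\Theta)_++4\,\EE(\Theta-G^*)_+ .\label{tr2}
\end{align}
The constant $C$ depends neither on $x$ nor on $\Theta$.
\end{proposition}

\begin{proof}
Let $\nu$ be the first $k\le n$ such that $\max_i|y_i(k\e)-\bar y_i(k\e)|>\e^{1/4}$, with $\nu=\infty$ if there is none. Enlarge the filtration with independent uniform signs $\varsigma_{i,k}$, revealed at step $k$. Set
\[
\tilde\eta_{i,k}=1_{k\le\nu}\,\frac{\eta_{i,k}}{\sigma_*}+1_{k>\nu}\,a_{i,k}\varsigma_{i,k},\qquad \chi_k=\sigma_*^{-2}\operatorname{diag}_i\big(\phi^\Gamma_{i,k\wedge\nu}\big),\qquad\Sigma_k=\operatorname{diag}_i(a_{i,k}^2).
\]
The event $\{k\le\nu\}$ is in $\FF_{k-1}$. On it, $y_i((k-1)\e)-\bar y_i(k\e)=O(\e^{1/4})$. By Proposition \ref{mart}, the vectors $\tilde\eta_k$ therefore satisfy the assumptions of Section \ref{GF}, with $e_k=Ck^{-1/4}$ and with $K$ independent of $J$. Choose $J$ so that $6J^{-1/2}\le\delta$.

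Take $\mathcal T=\{\pm\}\times\{1,\dots,N\}\times\{1,\dots,n\}$, and let $h_k(\pm,i,m)$ be $\pm6\kappa(m-k)$ times the $i$-th basis vector. Then $\mathfrak b\le C$. Indeed $\kappa^3$ is summable, $\kappa$ has bounded variation, and $\sum_{k\geq1}k^{-1/4}\kappa(m-k)^2\le C$ by H\"older's inequality with exponents $5$ and $\frac54$.

With these choices, $S(\mathsf G)=6F^*$ and $\max\mathsf G=6G^*$. Also $\max\mathsf X=6\tilde X^*$, where $\tilde X^*$ is defined like $X^*$ with $\tilde\eta$ in place of $\eta$.

By Proposition \ref{reduction}, $\|\Err^\e\|_2\le C\sqrt\e L$, so $\PP(\nu<\infty)\le C\sqrt\e L^2$. The variables $\tilde X^*$ and $X^*/\sigma_*$ agree when $\nu=\infty$, and both have $L^2$ norm $O(L)$. Their $L^1$ distance is thus $O(\e^{1/4}L^2)$. Using Proposition \ref{reduction} again,
\[
\EE|\sqrt2M^\e-\tilde X^*|\le C.
\]
Now (\ref{tr1}) follows from (\ref{comp1}) and $\max\mathsf X\le S(\mathsf X)$. Inequality (\ref{tr2}) follows from (\ref{comp2}), since both $F^*-G^*$ and $|G^*-\Theta|$ are at most $(F^*-\Theta)_++(\Theta-G^*)_+$.
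\end{proof}

\subsection{On the Gaussian field}\label{Gau}

We use the following one-dimensional case of \cite[Proposition 1.1 and Theorem 1.2]{DRZ}.

\begin{proposition}[\cite{DRZ}]\label{drz}
Let $\ell\ge3$ and let $(Y(m))_{1\le m\le\ell}$ be a centered Gaussian field with
\[
\left|\operatorname{Cov}\big(Y(m),Y(m')\big)-\log\frac{\ell}{1+|m-m'|}\right|\le K'\qquad\text{for all }m,m'.
\]
There is $C$, depending only on $K'$, such that $|\EE\max Y-\mm(\ell)|\le C$ and, for $\mathcal A\subset\{1,\dots,\ell\}$, $x\ge1$ and $x'\ge0$,
\[
\PP\Big(\max_{\mathcal A}Y\ge\mm(\ell)+x-x'\Big)\le C\big(|\mathcal A|/\ell\big)^{1/2}\,x\,e^{-\sqrt2(x-x')} .
\]
\end{proposition}

Write $S_\beta(w)=S(\beta w)/\beta$, which is nonincreasing in $\beta>0$. The next proof adapts the random subset argument used in \cite{BDZ} to control independent perturbations of a field.

\begin{proposition}\label{freeze}
For such a field, $\|(S_3(Y)-\mm(\ell))_+\|_q\le C_q$, uniformly in $\ell$.
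\end{proposition}

\begin{proof}
Let $\vartheta_1,\dots,\vartheta_\ell$ be independent standard Gumbel variables, independent of $Y$. Given $Y$, the variable $\max_m(3Y(m)+\vartheta_m)-3S_3(Y)$ is standard Gumbel. So it suffices to bound the upper tail of $\max_m(Y(m)+\vartheta_m/3)$.

Put $\mathcal A_0=\{1,\dots,\ell\}$ and $\mathcal A_j=\{m:\vartheta_m\ge j\}$ for $j\ge1$. Then $\EE|\mathcal A_j|\le\ell e^{-j}$. For $x\ge1$, Proposition \ref{drz} and Jensen's inequality give
\begin{align*}
\PP\Big(\max_m\big(Y(m)+\tfrac13\vartheta_m\big)\ge\mm(\ell)+x\Big)&\le\sum_{j\ge0}\PP\Big(\max_{\mathcal A_j}Y\ge\mm(\ell)+x-\tfrac{j+1}3\Big)\\
&\le Cxe^{-\sqrt2x}\sum_{j\ge0}e^{-j/2+\sqrt2j/3}.
\end{align*}
The series converges because $\sqrt2/3<1/2$.
\end{proof}

We now fix a channel and drop the index $i$. For integers $s$ and $\ell\ge3$, consider the \emph{block} $B=(s,s+\ell]\cap\Z$ and its enlargement $B^+=(s-\ell,s+\ell]\cap\Z$. Put
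\[
F(B)=\frac16\log\sum_{m\in B}2\cosh\big(6G(m)\big),\qquad \Xi(s,\ell)=\sum_{k\le s-\ell}\kappa(s-k)a_k\gamma_k .
\]
We define $F$ on other finite sets by the same formula.

\begin{proposition}\label{block}
The following hold uniformly in $s$ and $\ell$.
\begin{enumerate}
\item[(i)] If $\bar a\in[\frac12,1]$ and $a_k\le\bar a$ on $B^+$, then $\big\|\big(F(B)-\bar a\,\mm(\ell)-|\Xi(s,\ell)|\big)_+\big\|_q\le C_q$.
\item[(ii)] If $a_k\ge\underline a\ge0$ on $B^+$, then $\EE\big(\mm(\ell)+|\Xi(s,\ell)|-\max_B|G|\big)_+\le C+(1-\underline a)\mm(\ell)$.
\item[(iii)] For $j\in\Z$, $\operatorname{Var}\big(\Xi(s+j\ell,\ell)-\Xi(s,\ell)\big)\le2\log(1+|j|)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\Xi=\Xi(s,\ell)$. For $m\in B$ we have $G(m)=\Xi+R(m)+Y^a(m)$, where
\[
R(m)=\sum_{k\le s-\ell}\big(\kappa(m-k)-\kappa(s-k)\big)a_k\gamma_k,\qquad Y^a(m)=\sum_{k\in B^+}\kappa(m-k)a_k\gamma_k .
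\]
We have $R(s)=0$, and each increment $R(m)-R(m-1)$ has variance at most $C\sum_{d\ge\ell}d^{-3}\le C\ell^{-2}$. The triangle inequality gives $\|\max_B|R|\|_q\le C_q$.

Let $Y$ be the field $Y^a$ with every $a_k$ replaced by $1$. For $m$ and $m+h$ in $B$, with $h\ge0$,
\[
\operatorname{Cov}\big(Y(m),Y(m+h)\big)=\sum_{d=0}^{m-s+\ell-1}\kappa(d)\kappa(d+h)=\log\frac\ell{1+h}+O(1).
\]
Indeed the terms with $d\le h$ sum to $O(1)$, and the others equal $1/d+O((J+h)/d^2)$. So Propositions \ref{drz} and \ref{freeze} apply to $Y$.

If $a_k\le a'_k$ on $B^+$, then $Y^{a'}$ has the law of $Y^a$ plus an independent centered field. By Jensen's inequality,
\begin{equation}\label{cvx}
\EE\varphi(Y^a)\le\EE\varphi(Y^{a'})\qquad\text{for convex }\varphi .
\end{equation}

(i) We have $F(B)\le|\Xi|+\max_B|R|+\max_\pm S_6(\pm Y^a)+1$. Apply (\ref{cvx}) with $a'_k=\bar a$ and $\varphi(w)=(S_6(w)-\bar a\,\mm(\ell))_+^q$. Since $S_6(\bar aY)=\bar aS_{6\bar a}(Y)\le\bar aS_3(Y)$, Proposition \ref{freeze} and symmetry give the claim.

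(ii) We have $\max_B|G|\ge|\Xi|+\max_B(\operatorname{sgn}(\Xi)Y^a)-\max_B|R|$, with $\operatorname{sgn}(0)=1$. The field $Y^a$ is symmetric and independent of $\Xi$. By (\ref{cvx}) and Proposition \ref{drz},
\[
\EE\max_B|G|\ge\EE|\Xi|+\underline a\,\mm(\ell)-C .
\]
Let $Z=\max_B|G|-\mm(\ell)-|\Xi|$. Part (i) with $\bar a=1$ gives $\EE Z_+\le C$. The claim follows from $\EE(-Z)_+=\EE Z_+-\EE Z$.

(iii) We may assume $j\ge1$. Put $h=j\ell$. The variance is at most
\[
\sum_{\ell\le d<\ell+h}\kappa(d)^2+\sum_{d\ge\ell}\big(\kappa(d)-\kappa(d+h)\big)^2 .
\]
The first sum is at most $\log(1+j)$. The second is at most the first, because $(\kappa(d)-\kappa(d+h))^2\le\kappa(d)^2-\kappa(d+h)^2$.
\end{proof}

\subsection{Identification of the expansion}\label{Id}

We shall use twice the following remark. If $0\le s\le n$ and $4\ell\le n$, then one of the two blocks $(s+\ell,s+2\ell]$ and $(s-\ell,s]$ has its enlargement inside $[1,n]$. We call it the block \emph{adjacent} to $s$.

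\begin{proof}[Proof of Theorem \ref{T1}]
Apply Proposition \ref{block}(i) to each channel with $s=0$, $\ell=n$ and $\bar a=1$. Here $\Xi(0,n)=0$, so $\EE(F^*-\mm(n))_+\le C$. Since $\mm(n)/\sqrt2=L-\frac34\log L+O(1)$, the second inequality of the theorem follows from (\ref{tr1}).

Choose a peak $(i,t)$, and put $\ell=\lfloor nL^{-4}\rfloor$. By Proposition \ref{apriori}, $\sigma_i^2$ is $\frac14$-H\"older. On the enlargement of the block adjacent to $\lfloor t/\e\rfloor$ we therefore have
\[
1-a_{i,k}\le1-a_{i,k}^2\le C(\ell\e)^{1/4}\le C/L .
\]
Proposition \ref{block}(ii) gives $\EE(\mm(\ell)-G^*)_+\le C$, whence $\EE(\mm(n)-G^*)_+\le C\log L$. The first inequality follows from (\ref{tr2}) with $\Theta=\mm(n)$.

If $\sigma_i=\sigma_*$ on an interval, there is a block of length $\ell\ge cn$ with $a_{i,k}=1$ on its enlargement. Then $\EE(\mm(n)-G^*)_+\le C$, and (\ref{tr2}) gives the last statement.
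\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
For a peak $\omega=(i,t_\omega)$ put
\[
\ell_\omega=\lfloor nL^{-1/p_\omega}\rfloor,\qquad s_\omega=\lfloor t_\omega/\e\rfloor,\qquad\Xi_\omega=\Xi_i(s_\omega,\ell_\omega),\qquad\Theta_\omega=\mm(\ell_\omega)+|\Xi_\omega| ,
\]
and let $\Theta=\max_\omega\Theta_\omega$. We bound the two expectations in (\ref{tr2}), and then compute the law of $\Theta$. When one peak is considered we write $\ell,s,p$ for $\ell_\omega,s_\omega,p_\omega$. Note that
\begin{equation}\label{window}
c\le(\ell\e)^p\,\mm(\ell)\le C .
\end{equation}

\emph{Lower bound.} On the enlargement of the block adjacent to $s$, (\ref{order}) gives $1-a_{i,k}\le C(\ell\e)^p$. By (\ref{window}) and Proposition \ref{block}(ii) and (iii), $\EE(\Theta_\omega-G^*)_+\le C$. Summing over the peaks, $\EE(\Theta-G^*)_+\le C$.

\emph{Upper bound near a peak.} Fix $\rho>0$ so small that, for every peak, (\ref{order}) holds and $\sigma_i\ge\sigma_*/2$ within distance $2\rho$ of $t_\omega$. Let $O_\omega=\{1\le m\le n:|m\e-t_\omega|\le\rho\}$. Consider the blocks $B_j=(s+j\ell,s+(j+1)\ell]$, $j\in\Z$, which meet $O_\omega$. For $k\in B_j^+\cap[1,n]$,
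\[
(|j|-2)_+\,\ell\e\le|k\e-t_\omega|\le2\rho .
\]
So $\bar a_j=\max_{k\in B_j^+}a_{i,k}$ lies in $[\frac12,1]$. By (\ref{order}) and (\ref{window}), $(1-\bar a_j)\mm(\ell)\ge2c|j|^p-C$. Proposition \ref{block}(i) and (iii) then provide variables $R_j\ge0$ such that
\[
F(B_j)\le\Theta_\omega-2c|j|^p+R_j,\qquad\|R_j\|_q\le C_q\log(2+|j|).
\]
Consequently
\[
F(O_\omega)\le\Theta_\omega+\frac16\log\sum_{j\in\Z}e^{-6c|j|^p}+\sum_j\big(R_j-c|j|^p\big)_+ .
\]
For $j\ne0$ we have $(R_j-c|j|^p)_+\le R_j^q/(c|j|^p)^{q-1}$. Choosing $q$ with $p(q-1)>1$, we obtain $\EE(F(O_\omega)-\Theta)_+\le C$.

\emph{Upper bound away from the peaks.} For each channel, cover the remaining indices in $[1,n]$ by those blocks $(j\ell',(j+1)\ell']$ which contain one of them, where $\ell'=\lfloor\rho/(4\e)\rfloor$. The number of these blocks is bounded. Their enlargements correspond to times at distance at least $\rho/2$ from the peaks of that channel. By compactness, $a_{i,k}\le\bar a$ on them, for a constant $\bar a\in[\frac12,1)$.

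The variables $\Xi_i(j\ell',\ell')$ have bounded variance, by Proposition \ref{block}(iii) and $\Xi_i(0,\ell')=0$. Moreover $\bar a\,\mm(\ell')\le\Theta$ for small $\e$. Proposition \ref{block}(i) thus gives $\EE(F(B)-\Theta)_+\le C$ for each of these blocks. All pairs $(i,m)$ are now covered by a bounded number of sets, and hence $\EE(F^*-\Theta)_+\le C$.

By (\ref{tr2}), we have proved that $d_W(\sqrt2M^\e,\Theta)\le C$.

\emph{The law of $\Theta$.} If $t_\omega=0$, then $\Xi_\omega=0$. If $t_\omega>0$, then (\ref{order}) gives $1-a_{i,s-d}^2\le C(d\e)^p$ for $1\le d<s$, so
\[
\operatorname{Var}\Xi_\omega=\sum_{d=\ell}^{s-1}\frac{a_{i,s-d}^2}{J+d}=\log\frac s\ell+O(1)=\frac{\log L}{p}+O(1).
\]
Peaks of different channels give independent variables. For two peaks of the same channel with $t_\omega<t_{\omega'}$,
\[
0\le\operatorname{Cov}(\Xi_\omega,\Xi_{\omega'})\le\kappa(s_{\omega'}-s_\omega)\sum_{d\le n}\kappa(d)\le C .
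\]

Thus the covariance matrix $\Sigma$ of $(\Xi_\omega)$ is within $O(1)$ of $\Sigma'=\operatorname{diag}(1_{t_\omega>0}\,p_\omega^{-1}\log L)$. In operator norm, $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$. So $(\Xi_\omega)$ can be coupled with $\Sigma'^{1/2}(W_\omega)$ at bounded $L^1$ distance. Finally,
\[
\mm(\ell_\omega)/\sqrt2=L-\Big(\frac34+\frac1{p_\omega}\Big)\log L+O(1),
\]
and the theorem follows.
\end{proof}

\subsection{The multi-scale case}\label{Multi}

\begin{proof}[Proof of Theorem \ref{T3}]
Generate the slow transitions by thinning a Poisson clock of rate $N|E|\alpha^+$. At each ring, choose a pair $(i,\zeta)$ uniformly. If $\zeta$ is outside the class of the current state $\xi$ of channel $i$, move the channel to $\zeta$ with probability $\alpha_{\xi,\zeta}(y_i)/\alpha^+$. The clock does not depend on $\e$. We condition on its rings in $(0,T)$, after which $\bar r^\e$ has finitely many possible paths $\varrho$.

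For each such $\varrho$, define a modified process by the same rules, with one change. After each ring, a channel which is not in the class prescribed by $\varrho$ is moved to a fixed state of that class. The modified and original processes agree on $\{\bar r^\e=\varrho\}$. Writing $\mathcal Y^{\e,\varrho}$ for the analogue of $\mathcal Y^\e$, we get
\[
\PP\big(|\mathcal Y^\e|>x\,\big|\,\text{rings}\big)\le\sum_\varrho\PP\big(|\mathcal Y^{\e,\varrho}|>x\,\big|\,\text{rings}\big).
\]
By Fatou's lemma and dominated convergence, it suffices to show that $\limsup_{\e\to0}\EE|\mathcal Y^{\e,\varrho}|<\infty$ for fixed rings and fixed $\varrho$.

For the modified process, the averaged voltage and the maximal intensity $\sigma_*$ are deterministic and independent of $\e$. If $\sigma_*=0$, the two voltages coincide as in the all fast case. Otherwise we follow the proof of the first inequality of Theorem \ref{T1}, using for each channel and each time the functions $\bar g,\Phi_f,\Gamma,\sigma$ of the prescribed class. Proposition \ref{apriori} is unchanged, and three points need attention.

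First, a bounded number of the intervals $I_k$ contain a ring. For these $k$ set $\eta_{i,k}=0$. Then (\ref{m1}) and (\ref{m2}) hold for these $k$ with error $O(1)$, and for the other $k$ as before. This adds $O(1)$ to the singular and regular parts in Proposition \ref{reduction}. In the feedback term, $\bar g'(\bar y_j(s))$ is still deterministic and bounded, which is all that was used.

Second, in Proposition \ref{transfer} we take $e_k=C$ for the same exceptional $k$. This adds $O(1)$ to $\mathfrak b$.

Third, $\sigma_i^2$ is now $\frac14$-H\"older on each of the intervals into which the rings divide $[0,T]$. For some channel and some such interval, its continuous extension attains $\sigma_*^2$ at a point $t$ of the closure. For small $\e$, there is a block of length $\ell=\lfloor nL^{-4}\rfloor$ whose enlargement corresponds to times inside that interval and within $3\ell\e$ of $t$. We use this block for the lower bound. Proposition \ref{block} requires no regularity of the $a_k$.

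We conclude that $\EE|\mathcal Y^{\e,\varrho}|\le C$ for small $\e$, with $C$ depending on the rings and on $\varrho$.
\end{proof}

\section{Example}\label{Example}

Consider two-state channels, as for the fast potassium current of the Morris-Lecar model in \cite{GT2}. A channel opens at rate $\alpha(y)/\e$ and closes at rate $\beta(y)/\e$. When open, it carries the current $c_1(v-y)/N$, with $c_1>0$. Solving the Poisson equation gives
\[
\sigma^2(y)=\frac{2c_1^2(v-y)^2}{N^2}\,\frac{\alpha(y)\beta(y)}{(\alpha(y)+\beta(y))^3}.
\]
Theorem \ref{T1} shows that, in $L^1$,
\[
\frac{\Err^\e}{\sqrt\e\log(1/\e)}\longrightarrow\frac{c_1}{N\sqrt\pi}\max_{y}\ |v-y|\sqrt{\frac{\alpha(y)\beta(y)}{(\alpha(y)+\beta(y))^3}},
\]
where $y$ ranges over the values $u_t(z_i)$ with $i\le N$ and $t\le T$.

The lower order terms depend on the initial voltage even in the simplest case. Take $N=1$, $z_1=\frac12$, $\alpha=\beta=1$ and $v>0$, so that $\sigma(y)=c_1|v-y|/2$. Start from $u_0=\theta\psi$, where $\psi(x)=1-|2x-1|$ and $0\le\theta\le v$. Since $\psi''=-4\delta_{1/2}$, the resting state is $\theta_0\psi$, with $\theta_0=c_1v/(8+c_1)$.

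Let $(\lambda_k,\varphi_k)$ be the eigenvalues and $L^2$-orthonormal eigenfunctions of the form $\int_If'^2+\frac{c_1}2f(\frac12)^2$ on $H$. Testing against $\psi$ gives $\lambda_k\int_I\psi\varphi_k=(4+\frac{c_1}2)\varphi_k(\frac12)$. Hence
\[
u_t(\tfrac12)=\theta_0+(\theta-\theta_0)w(t),\qquad w(t)=\Big(4+\frac{c_1}2\Big)\sum_k\frac{\varphi_k(1/2)^2}{\lambda_k}e^{-\lambda_kt}.
\]
In particular $w(0)=1$, $w>0$, and $w'(t)<0$ for $t>0$. Duhamel's formula reads $1-w(t)=\int_0^tP_{11}(t-s)(4+\frac{c_1}2w(s))ds$, so $1-w(t)\sim(4+\frac{c_1}2)\sqrt{t/\pi}$ as $t\to0$.

Theorems \ref{T1} and \ref{T2} now give the following three regimes, where $W$ is standard normal.
\[
\begin{array}{l|l|l}
\text{initial height}&\text{noise intensity}&M^\e\text{ up to bounded }d_W\text{ distance}\\ \hline
\rule{0pt}{3ex}0\le\theta<\theta_0&\text{one peak at }0,\text{ of order }\frac12&L-\frac{11}4\log L\\[1ex]
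\theta=\theta_0&\text{constant}&L-\frac34\log L\\[1ex]
\theta_0<\theta\le v&\text{one peak at }T,\text{ of order }1&L-\frac74\log L+\sqrt{\frac12\log L}\,|W|
\end{array}
\]

\end{document}
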